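# When Do Intermediate Results Beat Raw Data? The Uplink Cost of Hybrid Federated Learning with Horizontal and Vertical Data Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In e-health, a hospital stores $p$ features of each patient, and the patient's wearable device stores $q$ more. Hybrid federated learning trains a split network on such data by exchanging intermediate results, on the premise that this is cheaper than uploading raw data. Convergence bounds for particular algorithms cannot tell when this premise holds. In this paper, we bound the number of bits that devices must send, over all interactive protocols, for Gaussian features and every known smooth combined model with noisy labels and fixed embedding dimensions. An explicit test sorts the models into three types. Up to logarithmic factors, excess risk $\varepsilon$ costs $q^2/\varepsilon$ bits for every model of type I and $pq+(p+q^2)/\varepsilon$ bits for every model of type III. For type II, the cost lies between $(p+q^2)/\varepsilon$ and $p^{1/2}q^{3/2}+(p+q^2)/\varepsilon$, and both ends are attained. Hence, at fixed accuracy, intermediate results can beat raw data polynomially only for type II. The main tool is a direct-sum lower bound that allows free downlink, unlimited rounds, and device selection based on all hospital records.

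## I. Introduction

E-health systems divide each medical record between two owners. The hospital holds examination results for many patients, while a wearable device holds daily measurements for a single patient. Yu et al. [1] described this as a horizontal-vertical-horizontal partition and proposed Hybrid Stochastic Gradient Descent (HSGD) for it. In HSGD, a hospital side model and a device side model produce short intermediate results, and a combined model turns them into a prediction. Devices upload intermediate results and model updates instead of raw data.

The purpose of this design is to save communication. How much can be saved, by HSGD or by any other method? Three features of the setting make this question difficult. First, a device holds one sample, so it cannot average anything before it transmits. Second, the signal may lie entirely in the interaction between the two feature sets, so that neither side can begin learning alone. Third, the hospital can inspect all its records before it chooses which device to contact, and it can return to a device at any time.

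In this paper, we answer the question for split networks with Gaussian features. Our contributions are as follows.

- We classify combined models into three types and bound the optimal uplink cost of each (Theorem 1). In particular, some networks with scalar intermediate results and only $p+q$ parameters require $\tilde\Omega(pq)$ bits, which is the cost of uploading a whole training set when $p\ge q$.
- We prove a general lower bound (Theorem 2). It says that devices must send about $q$ bits for every sample needed to *detect* the hospital side signal, as measured by a moment condition. The hospital side model and its feature distribution may be arbitrary.
- We give an algorithm with a constant number of rounds that attains the upper bounds.
- We derive three design strategies. One consequence is that uncompressed HSGD never beats raw upload by more than logarithmic factors in this model, whatever its aggregation intervals and learning rate.

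The bounds match for every model of types I and III. For type II, they match for every model when $p\ge q^3$, $p\le q$, or $\varepsilon\le q^{-1/2}$. In the remaining range, we determine the best and worst cases of type II, but not the cost of each individual model.

Section II reviews related works, and Section III formulates the problem. Section IV presents the algorithm, Section V states the bounds, and Section VI derives the strategies. Section VII concludes.

## II. Related Works

**Combinations of horizontal and vertical learning.** Tiered coordinate descent [2], compressed vertical learning [3], and HSGD [1] come with bounds on the gradient norm. The intervals of HSGD are tuned by optimizing such a bound. *These results concern specific algorithms and give no lower bound on communication.*

**Lower bounds for horizontal partitioning.** Braverman et al. [4] and Barnes et al. [5] bounded the cost of interactive estimation. Our lower bounds of order $1/\varepsilon$ adapt the Fisher information method of [5]. Dagan and Shamir [6] and Dudeja and Hsu [7] treated correlation detection and tensor problems. *In these models, the coordinator does not hold a second part of each sample.*

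**Lower bounds for vertical partitioning.** Hadar et al. [8] determined the cost of estimating a scalar correlation. Rahmani et al. [9] obtained a cost proportional to $pq$ for interactive covariance estimation, where the unknown itself has at least $pq$ entries. Auddy et al. [10] studied private two-server linear regression. *These works address second moments and linear models, and not nonlinear combined models.*

**Related techniques.** Our chain of subspaces is modeled on the generative leap of Damian et al. [11], which concerns efficient computation on centralized data. Our start-up step uses the fact that the strength of a linear signal can be estimated from about $\sqrt p$ samples [12]. The direct-sum step follows the idea of [13]. Our treatment of device selection is close to the Fourier growth bounds for decision trees of Sherstov et al. [14], and especially to the martingale method of Girish et al. [15]. The latter identify a union bound over index sets as the obstacle to tight bounds by that method. We replace the union bound by the smoothness of an $L_\ell$ norm.

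## III. Hybrid Federated Learning

### A. E-health System Model

There are $K$ independent patients. For patient $i$, a hospital holds $X_i\in\mathbb R^p$, device $i$ holds $W_i\in\mathbb R^q$, and both know a label $y_i$ from a finite set. The vectors $X_i$ and $W_i$ are independent standard Gaussians, and

$$\Pr(y\mid X,W)=F_y(U^{\mathsf T}X,V^{\mathsf T}W).\tag{1}$$

The unknown hospital side model $U\in\mathbb R^{p\times r}$ and device side model $V\in\mathbb R^{q\times s}$ are *frames*, that is, matrices with orthonormal columns. The intermediate results are $z=U^{\mathsf T}X$ and $w=V^{\mathsf T}W$. The combined model $F=(F_y)_y$ is fixed and known. Any further layers on either side can be absorbed into it.

We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$. Functions carry the Gaussian $L_2$ norm and matrices the operator norm. For frames of the same size, $d(A,U)=\|(I-AA^{\mathsf T})U\|$ is the distance between their ranges. By polar decomposition, $\|AO-U\|\le 2d(A,U)$ for some orthogonal $O$. Unless stated otherwise, constants $c,C>0$ depend only on $F$. A tilde hides powers of $\ln K$.

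### B. Communication Framework

We count the bits sent by devices. Hospitals, edge nodes, and the cloud are merged into one *coordinator*, which knows all $(X_i,y_i)$ and has free downlink.

A $b$-bit protocol has $b$ steps. At step $t$, the coordinator uses its data, shared random coins, and the earlier bits $\Pi_{t-1}$ to choose a device $i_t$ and a binary function. The device returns the value of this function on $W_{i_t}$. After seeing $\Pi=\Pi_b$, the coordinator outputs an arbitrary predictor $\hat G(X,W)$ of the label probabilities. This framework covers HSGD with any intervals, compression scheme, and selection rule, for any number of hospitals.

### C. Problem Formulation

Let $\mathsf C(\varepsilon)$ be the least $b$ for which some protocol satisfies

$$\sup_{U,V}\ \mathbb E\,\|\hat G-F(U^{\mathsf T}\cdot,V^{\mathsf T}\cdot)\|^2\le\varepsilon .\tag{2}$$

The squared norm in (2) is the excess Brier score. Our objective is to determine $\mathsf C(\varepsilon)$.

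Let $z_S$ be the projection of $z$ on a subspace $S$. For a function $H(z,w)$, let $\mathcal Z(H)$ be the smallest $S$ such that $H$ depends on $z$ only through $z_S$. Define $\mathcal W(H)$ in the same way for $w$. For subspaces $S\subseteq\mathbb R^r$ and $T\subseteq\mathbb R^s$, put

$$\sigma(T)=\mathcal Z\big(\mathbb E[F\mid z,w_T]\big),\qquad \tau(S)=\mathcal W\big(\mathbb E[F\otimes(1,z)\mid z_S,w]\big).$$

Both maps are monotone, because averaging in one variable preserves invariances in the other. Therefore the chain

$$S_0=\sigma(\{0\}),\qquad T_{k+1}=\tau(S_k),\qquad S_{k+1}=\sigma(T_{k+1})\tag{3}$$

increases to a pair with $S_*=\sigma(T_*)$ and $T_*=\tau(S_*)$. We say that $F$ has

- **type I** if $S_0=\mathbb R^r$;
- **type II** if $S_0\ne\mathbb R^r$ and $S_*=\mathbb R^r$;
- **type III** if $S_*\neq\mathbb R^r$.

In type I, the hospital can learn the range of $U$ alone. Types II and III require exact cancellations: some hospital feature acts only through an interaction. Table I gives examples.

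**Table I.** Models with $y=\pm1$ and $F_y=(1+yg)/2$.

| $g$ | Type | $\mathsf C(\varepsilon)$ up to logarithms |
|---|---|---|
| $g_1=\frac14(\sin z+\sin w)$ | I | $q^2/\varepsilon$ |
| $g_2=\frac14(1+\sin z)\sin w$ | II | $(p+q^2)/\varepsilon$ |
| $g_3=\frac12\sin z\,\sin w_1\sin w_2$ | II | $p^{1/2}q^{3/2}+(p+q^2)/\varepsilon$ |
| $g_4=\frac12\sin z_1\sin z_2\,\sin w$ | III | $pq+(p+q^2)/\varepsilon$ |
| $g_5=\frac14(\cos z-e^{-1/2})\sin w$ | III | $pq+(p+q^2)/\varepsilon$ |

## IV. Staged Hybrid Learning Algorithm

Cut each coordinate axis into $K^4$ intervals of equal Gaussian mass, and call their products *cells*. A device transmits a vector by naming its cell, and the coordinator draws a Gaussian point conditioned on that cell. A raw record then costs $O(q\ln K)$ bits, and an intermediate result costs $O(\ln K)$ bits.

To *fit* a model means to minimize the empirical Brier score over a finite net of its parameters. Each step uses new patients. For an $r\times r$ matrix $M$ with $\|M\|\le1$, define

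$$F_M(z,w)=\mathbb E_{z'\sim\gamma_r}F\big(Mz+(I-MM^{\mathsf T})^{1/2}z',\,w\big).$$

**Algorithm 1.** Set $n_U=Cp\,\varepsilon^{-1}\ln(1/\varepsilon)$ and $n_V=Cq\,\varepsilon^{-1}\ln(1/\varepsilon)$. Below, $A$ and $B$ are frames and $O$ is orthogonal.

*Type I.* Fit $\bar F(A^{\mathsf T}X)$, where $\bar F=\mathbb E[F\mid z]$, on $n_U$ hospital records. Then collect $n_V$ raw records, fit $F(O^{\mathsf T}A^{\mathsf T}X,B^{\mathsf T}W)$ over $(O,B)$, and output it.

*Types II and III.*

1. *Start-up.* Find $A$ within a small constant distance of $U$. For type III, collect $C(p+q)\ln(1/\varepsilon)$ raw records and fit $F(A^{\mathsf T}X,B^{\mathsf T}W)$. For type II, estimate $US_0,VT_1,US_1,\dots$ in turn by the procedure of Lemma 8.
2. *Device side refinement.* Collect $n_V$ raw records and fit $F_M(A^{\mathsf T}X,B^{\mathsf T}W)$ over $(M,B)$.
3. *Hospital side refinement.* Broadcast $B$ and collect $n_U$ intermediate results $B^{\mathsf T}W_i$. Fit $F(A^{\mathsf T}X,O^{\mathsf T}B^{\mathsf T}W)$ over $(A,O)$ and output it.

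The type II start-up scores a candidate $B$ by the strength of the linear signal that it exposes in $X$. About $\sqrt{pq}+q$ raw records suffice to score all candidates. When $p\gg q$, this is far too few to learn the direction of that signal.

The algorithm can run inside one hospital-patient group that has enough patients. Otherwise it needs pooled hospital records. Its searches take exponential time, and we make no privacy claim for it.

## V. Communication Analysis

We make two assumptions on the combined model.

**Assumption 1.** $F$ is continuously differentiable with bounded gradient, and $F_y\ge\lambda>0$ for every $y$.

**Assumption 2.** No embedding direction is redundant: $\mathcal Z(F)=\mathbb R^r$ and $\mathcal W(F)=\mathbb R^s$, with $r,s\ge1$.

The main result follows. The proofs of both theorems are in Appendix A.

**Theorem 1.** Under Assumptions 1–2, there are $c,C,d_0,\varepsilon_0>0$, depending only on $F$, with the following property. If $p,q\ge d_0$, $\varepsilon\le\varepsilon_0$, and $K\ge C(p+q)\varepsilon^{-1}\ln(1/\varepsilon)$, then

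$$\text{type I:}\qquad c\,\frac{q^2}{\varepsilon}\le\mathsf C(\varepsilon)\le C\,\frac{q^2}{\varepsilon}\ln^2K,$$

$$\text{type II:}\qquad \frac{c}{\ln K}\,\frac{p+q^2}{\varepsilon}\le\mathsf C(\varepsilon)\le C\Big(p^{1/2}q^{3/2}+\frac{p+q^2}{\varepsilon}\Big)\ln^2K,$$

$$\text{type III:}\qquad \frac{c}{\ln^4K}\Big(pq+\frac{p+q^2}{\varepsilon}\Big)\le\mathsf C(\varepsilon)\le C\Big(pq+\frac{p+q^2}{\varepsilon}\Big)\ln^2K.$$

The term $pq$ comes from a more general statement. Let $\xi_1,\dots,\xi_K$ be i.i.d. records with any law $\mu$, known to the coordinator. Let $\alpha$ be a hidden parameter with any prior, and let $V$ be a uniform $q\times s$ frame. Take all of these independent. Conditionally on them, the $W_i$ are independent, and we compare two laws:

- under $\mathbb P$, $W_i$ has density $1+f_\alpha(\xi_i,V^{\mathsf T}W)$ with respect to $\gamma_q$;
- under $\mathbb P_0$, $W_i$ has law $\gamma_q$.

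Here $f$ is bounded. In its second argument, it has Gaussian mean zero and is constant on cells.

**Theorem 2.** Let $K\ge2$, and let $\ell$ be the least even integer with $\ell\ge(4s+1)\ln K$. Suppose that, for i.i.d. pairs $(\xi_i,w_i)\sim\mu\otimes\gamma_s$ and some $n_*>0$,

$$\Big(\mathbb E\,\Big|\mathbb E_\alpha\prod_{i=1}^jf_\alpha(\xi_i,w_i)\Big|^\ell\Big)^{2/\ell}\le\Big(\frac j{n_*}\Big)^j\qquad\text{for all }j\ge1.\tag{4}$$

If a protocol uses $b\le qn_*/(1200e^3s\ell)$ bits, then the laws of $(V,\xi,\Pi)$ under $\mathbb P$ and $\mathbb P_0$ are within total variation distance $1/4$.

With $\ell=2$, condition (4) is the usual second-moment reason why detection needs order $n_*$ samples even if $V$ is known. Theorem 2 multiplies this sample size by $q$ when $V$ is unknown. The larger exponent $\ell$ pays for adaptive device selection.

## VI. Strategies for Balancing Raw Data and Intermediate Results

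### A. Strategy 1 for Scheduling Local Aggregation

Let $\mathsf R(\varepsilon)$ be the least cost of (2) among protocols in which every participating device sends at least $q$ bits. This class contains raw upload. It also contains uncompressed HSGD, in which each selected device uploads its device side model.

**Proposition 1.** In the setting of Theorem 1, $\mathsf R(\varepsilon)=\tilde\Theta(q^2/\varepsilon)$ for type I, and $\mathsf R(\varepsilon)=\tilde\Theta((pq+q^2)/\varepsilon)$ for types II and III. Raw upload attains both rates.

*Proof.* By Lemma 5, every protocol needs $cq^2/\varepsilon$ bits. For types II and III, the same lemma requires $cp/(\varepsilon\ln K)$ participating devices. For type I, Algorithm 1 collects only raw records. For the other types, fit $(U,V)$ on $n_U+n_V$ raw records and apply Lemmas 4 and 6. ∎

*Strategy 1:* Do not tie local aggregation to intermediate result exchange. After start-up, about $q/\varepsilon$ devices need to send a $q$-dimensional vector. All other participants should send only intermediate results.

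### B. Strategy 2 for Deciding When to Exchange Intermediate Results

**Proposition 2.** Let $p\ge q$. Up to powers of $\ln K$, the saving $\mathsf R(\varepsilon)/\mathsf C(\varepsilon)$ equals $1$ for type I and $\min\{q,p/q,1/\varepsilon\}$ for type III. For type II, it lies between $\min\{q,p/q,\varepsilon^{-1}\sqrt{p/q}\}$ and $\min\{q,p/q\}$.

*Proof.* Divide the bounds of Proposition 1 by those of Theorem 1. ∎

*Strategy 2:* With polynomially many patients and a fixed target accuracy, expect a polynomial saving only for type II. For type III, intermediate results help only in refining a model that is already roughly correct.

### C. Strategy 3 for Sizing the Start-up Phase

**Proposition 3.** Both type II bounds are attained up to powers of $\ln K$: the lower bound by $g_2$, and the upper bound by $g_3$.

*Proof.* For $g_2$, the function $\mathbb E[F\mid w]$ is not constant. By Lemmas 6 and 7, fitting it on $n_V$ raw records gives the same guarantee as Step 2 of Algorithm 1. Thus no start-up is needed.

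For $g_3$, split $W=(W',W'')$ into two nearly equal halves. Draw $u$ uniformly, and draw the two columns $v',v''$ of the device side model uniformly in the respective halves. Set

$$\xi=(X,W',y),\qquad\alpha=(u,v'),\qquad f_\alpha(\xi,w)=\tfrac y2\sin(u^{\mathsf T}X)\sin(v'^{\mathsf T}W')\sin w.$$

The law of $\xi$ does not depend on the parameters. Given $\xi$, the vector $W''$ has density $1+f_\alpha(\xi,v''^{\mathsf T}W'')$. Average $f$ over cells in $w$, and apply Lemma 3 with $k=1$ to each of the first two sine factors. With $\delta$ and $\delta'$ denoting the two overlaps in that lemma, identity (10) bounds the $\ell$-th moment in (4) by

$$\mathbb E(C\ell^2\delta\delta')^{\ell j/2}\le \ell^4\big(C'\ell^3j/\sqrt{pq}\big)^{\ell j/2}.$$

So (4) holds with $n_*=c\sqrt{pq}/\ell^3$. Step 3 in the proof of Theorem 1, with $F^0_y=1/2$, gives $\mathsf C(\varepsilon)\ge cq\sqrt{pq}/\ln^4K$. Lemma 5 gives the remaining term. ∎

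*Strategy 3:* When $p\ge q$, reserve about $\sqrt{pq}$ raw records for the start-up of a type II model, and about $p$ for type III. No other encoding reduces the corresponding bit budget polynomially, in the worst case for type II and in every case for type III.

## VII. Conclusion

We have shown how the combined model governs the uplink cost of hybrid federated learning with Gaussian features. The cost consists of a refinement term of order $1/\varepsilon$ and a start-up term that can be as large as a raw training set. Three questions remain open: the start-up cost of each individual type II model, matching algorithms that are computationally efficient or that learn $F$, and correlated or non-identically distributed features.

## References

[1] C. Yu, S. Shen, S. Wang, K. Zhang, and H. Zhao, "Communication-efficient hybrid federated learning for e-health with horizontal and vertical data partitioning," arXiv:2404.10110, 2024.

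[2] A. Das, T. Castiglia, S. Wang, and S. Patterson, "Cross-silo federated learning for multi-tier networks with vertical and horizontal data partitioning," *ACM Trans. Intell. Syst. Technol.*, 2022.

[3] T. Castiglia, A. Das, S. Wang, and S. Patterson, "Compressed-VFL: Communication-efficient learning with vertically partitioned data," *ICML*, 2022.

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[5] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[6] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *COLT*, 2018.

[7] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526, 2022.

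[8] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[9] M. R. Rahmani, M. H. Yassaee, and M. R. Aref, "Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality," arXiv:2507.16953, 2025.

[10] A. Auddy, T. T. Cai, and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230, 2026.

[11] A. Damian, J. D. Lee, and J. Bruna, "The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models," arXiv:2506.05500, 2025.

[12] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[13] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

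[14] A. A. Sherstov, A. A. Storozhenko, and P. Wu, "An optimal separation of randomized and quantum query complexity," arXiv:2008.10223, 2020.

[15] U. Girish, A. Tal, and K. Wu, "Fourier growth of parity decision trees," arXiv:2103.11604, 2021.

[16] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[17] P. Soulier, "Moment bounds and central limit theorem for functions of Gaussian vectors," *Statist. Probab. Lett.*, 2001.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## Appendix A

### A. Proof of Lemmas

In the lower bounds we condition on the coins. Given the coordinator's data, a transcript then corresponds to a product event $\{W_i\in D_i\text{ for all }i\}$. Consequently, devices that are conditionally independent remain so given the transcript.

We use the Gaussian maximal correlation inequality [18, Ch. 10]. If $H,H'\in L_2(\gamma_s)$ have mean zero and $V,V'$ are frames, then

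$$\big|\mathbb E\langle H(V^{\mathsf T}W),H'(V'^{\mathsf T}W)\rangle\big|\le\|V^{\mathsf T}V'\|\,\|H\|\,\|H'\|.\tag{5}$$

Lemmas 1 and 2 are in the setting of Theorem 2. Fix $(\xi,V)$, and let $\pi_{i,t}$ be the $\mathbb P_0$-law of the cell of $V^{\mathsf T}W_i$ given $\Pi_t$. At step $t$, only the speaker's law changes. Define

$$\Delta_t=\pi_{i_t,t}-\pi_{i_t,t-1},\qquad\omega_t=\mathbb E_0\big[\|\Delta_t\|_1^2\mid\Pi_{t-1}\big],\qquad n_t=\omega_1+\dots+\omega_t .$$

The increment $\Delta_t$ has conditional mean zero, and $n_t$ is determined by $\Pi_{t-1}$.

**Lemma 1.** Averaged over $(\xi,V)$, we have $\mathbb E_0n_b\le 3sb/q$.

*Proof.* Fix $\xi$, and compute information under $\mathbb P_0$ in nats. By Pinsker's inequality, $\omega_t$ is at most twice the conditional information that bit $t$ gives about the speaker's cell. For each fixed $V$, the chain rule therefore gives $\mathbb E_0n_b\le2\sum_iI(V^{\mathsf T}W_i;\Pi)$.

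Take $m=\lfloor q/s\rfloor$ disjoint blocks $V_1,\dots,V_m$ of $s$ columns from an orthogonal matrix. All the vectors $V_a^{\mathsf T}W_i$ are independent, so

$$\sum_{a=1}^m\sum_iI(V_a^{\mathsf T}W_i;\Pi)\le H(\Pi)\le b\ln2.$$

Under $\mathbb P_0$, the pair $(W,\Pi)$ is independent of $V$. Averaging over a uniform orthogonal matrix gives $\mathbb E_0n_b\le2b\ln2/m\le3sb/q$. ∎

By the product structure, the likelihood ratio of $\Pi_t$ given $(\xi,V)$ is

$$Z_t=\mathbb E_\alpha\prod_{i=1}^Kh_{i,t}(\alpha),\qquad h_{i,t}(\alpha)=1+\sum_{\text{cells }x}\pi_{i,t}(x)f_\alpha(\xi_i,x).$$

For $n>0$, let $t_*=\max\{t\le b:n_t\le n\}$. This is a stopping time because $n_t$ is predictable.

**Lemma 2.** Let $\kappa=e^2\ell$. Under (4),

$$\mathbb E_0Z_{t_*}^2\le1+\sum_{j\ge1}(e\kappa n/n_*)^j.$$

*Proof.* Let $\mathcal I$ be the set of (device, cell) pairs. Then $|\mathcal I|=K^{4s+1}$, so $|\mathcal I|^{1/\ell}\le e$. Define an array $\Lambda_t^j$ on $\mathcal I^j$ by

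$$\Lambda_t^j\big((k_1,x_1),\dots,(k_j,x_j)\big)=\mathbb E_\alpha\prod_{a=1}^jf_\alpha(\xi_{k_a},x_a)\prod_{i\notin\{k_1,\dots,k_j\}}h_{i,t}(\alpha)$$

when the devices $k_a$ are distinct, and by zero otherwise. Thus $\Lambda^0_t=Z_t$, and $\Lambda_t^j=0$ for $j>K$. Only $h_{i_t,\cdot}$ changes at step $t$, so

$$\Lambda^j_t-\Lambda^j_{t-1}=\sum_x\Delta_t(x)\,\Lambda^{j+1}_{t-1}\big(\,\cdot\,,(i_t,x)\big).\tag{6}$$

Both sides vanish on tuples that contain $i_t$.

Give $\mathcal I^j$ the uniform probability measure, and put $a_j(t)=\|\Lambda^j_t\|_\ell^2$. Fixing one index increases the $L_\ell$ norm by a factor of at most $|\mathcal I|^{1/\ell}$. Hence, whichever device is selected, the right side of (6) has squared norm at most $e^2\|\Delta_t\|_1^2a_{j+1}(t-1)$.

For a fixed $x\in L_\ell$ and a centered random $Y\in L_\ell$, we have [16]

$$\mathbb E\|x+Y\|_\ell^2\le\|x\|_\ell^2+(\ell-1)\mathbb E\|Y\|_\ell^2.$$

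Indeed, Hölder's inequality bounds the second derivative of $u\mapsto\|x+uY\|_\ell^2$ by $2(\ell-1)\|Y\|_\ell^2$. Applying this to (6) gives

$$\mathbb E_0[a_j(t)\mid\Pi_{t-1}]\le a_j(t-1)+\kappa\,\omega_t\,a_{j+1}(t-1).\tag{7}$$

For $t\le t_*$, define

$$\Psi_t=\sum_{j\ge0}\frac{(\kappa(n-n_t))^j}{j!}\,a_j(t).$$

The numbers $u=\kappa(n-n_t)$ and $v=\kappa\omega_t$ are predictable and nonnegative. For $j\ge1$, they satisfy $u^j/j!+vu^{j-1}/(j-1)!\le(u+v)^j/j!$. By (7), the process $\Psi$ stopped at $t_*$ is a supermartingale. Since $Z_{t_*}^2\le\Psi_{t_*}$, we obtain

$$\mathbb E_0Z_{t_*}^2\le\sum_{j\ge0}\frac{(\kappa n)^j}{j!}\,\mathbb E_\xi a_j(0).$$

Initially $h_{i,0}=1$, and all cells have equal mass. Jensen's inequality and (4) thus give $\mathbb E_\xi a_j(0)\le(j/n_*)^j$ for $j\geq1$. Finally, $a_0(0)=1$ and $j^j/j!\le e^j$. ∎

The next estimate is of the kind proved in [17]. We include a short proof for bounded functions.

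**Lemma 3.** Let $\ell$ be even and $k\in\{1,2\}$. Let $\psi_1,\dots,\psi_\ell:\mathbb R^d\to[-L,L]$ be orthogonal in $L_2(\gamma_d)$ to all polynomials of degree below $k$. For $p\times d$ frames $U_a$, put $\delta=\max_{a\ne a'}\|U_a^{\mathsf T}U_{a'}\|$. Then, with $C=C(d,L)$,

$$\Big|\mathbb E\prod_{a=1}^\ell\psi_a(U_a^{\mathsf T}X)\Big|\le(C\ell\delta)^{k\ell/2}.$$

If the frames are independent and uniform, then $\mathbb E\delta^m\le\ell^2(Cm/p)^{m/2}$ for $m\ge1$.

*Proof.* The first claim is immediate unless $0<\ell\delta<1/2$. The covariance of $(U_a^{\mathsf T}X)_a$ is $I+E$ with $\|E\|\le\ell\delta$. Let $\phi(t)$ be the integral of $\prod_a\psi_a$ against the Gaussian density with covariance $I+tE$.

This density extends analytically to complex $|t|\le R=1/(2\ell\delta)$. On this disk, each eigenvalue $\beta$ of $E$ satisfies $|1+t\beta|\ge1/2$ and $\operatorname{Re}(1+t\beta)^{-1}\ge2/3$. Integrating the modulus of the density gives $|\phi(t)|\le3^{d\ell/2}L^\ell$.

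The $t$-derivative of the density is $\frac12\sum_{u,v}E_{uv}\partial_u\partial_v$ applied to it. So $\phi^{(m)}(0)$ is the standard Gaussian integral of $\prod_a\psi_a$ times a polynomial of degree at most $2m$. If $2m<k\ell$, each monomial has degree below $k$ in some block, and the integral vanishes. The Schwarz lemma now gives $|\phi(1)|\le3^{d\ell/2}L^\ell R^{-k\ell/2}$.

For the second claim, each entry of $U_a^{\mathsf T}U_{a'}$ is distributed as a coordinate of a uniform unit vector. Its $L_m$ norm is at most $C\sqrt{m/p}$. Sum over the pairs $(a,a')$. ∎

**Lemma 4.** Let $\zeta\sim\gamma_d$, and let $\zeta'$ be redrawn from the cell of $\zeta$. Then $\mathbb E\|\zeta-\zeta'\|\le Cd/K^3$. If $q\le K$, quantization changes the law of the data used by Algorithm 1 by at most $C/K$ in total variation.

*Proof.* On one axis, the bounded intervals have total length $O(\sqrt{\ln K})$. The two unbounded intervals have conditional variance $O(1)$. Each interval has mass $K^{-4}$, which gives the first claim.

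Each transmitted vector $\zeta$ is standard Gaussian and independent of $X$, and $\Pr(y\mid X,\zeta)$ is Lipschitz in $\zeta$. Redrawing $\zeta$ replaces this probability by its cell average. Hence the law of one record changes by at most $Cq/K^3$. Sum over at most $K$ records. ∎

**Lemma 5.** For small $\varepsilon$, a protocol satisfying (2) has $b\ge cq^2/\varepsilon$. If $F$ is not of type I, then in some run at least $cp/(\varepsilon\ln K)$ devices participate. In particular, $b\ge cp/(\varepsilon\ln K)$.

*Proof.* Fix $U$ and the first $s-1$ columns of $V$. In their orthogonal complement, let the last column be

$$v(\theta)=\big(\theta,\sqrt{1-\|\theta\|^2}\big),\qquad\theta\in[-h,h]^d,\quad d=q-s,\quad h=\tfrac1{2\sqrt d}.$$

The Jacobian $J$ of this map has norm at most $2$, and $v(\theta)^{\mathsf T}v(\theta')\ge0$. Let $G_\theta$ be the resulting predictor. Let $\Delta$ be the distance from $F$ to its average over the last coordinate, which is positive by Assumption 2. Applying (5) conditionally on the other coordinates gives

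$$\|G_\theta-G_{\theta'}\|^2\ge2\Delta^2\big(1-v(\theta)^{\mathsf T}v(\theta')\big)\ge\Delta^2\|\theta-\theta'\|^2.$$

Choosing the $G_{\hat\theta}$ nearest to $\hat G$ therefore gives $\mathbb E\|\hat\theta-\theta\|^2\le4\varepsilon/\Delta^2$.

Let $\mathcal F$ be the supremum over $\theta$ of the trace of the Fisher information in $(\xi,\Pi)$, where $\xi_i=(X_i,y_i)$. The van Trees inequality [5, eq. (8)] states that the worst-case squared error is at least $d^2/(\mathcal F+\pi^2d/h^2)$. For $\varepsilon\le\Delta^2/(32\pi^2)$, it follows that

$$\mathcal F\ge\Delta^2d^2/(8\varepsilon).\tag{8}$$

The law of $\xi$ does not depend on $\theta$. So the score $\chi_i=\nabla_\theta\ln F_{y_i}(U^{\mathsf T}X_i,V^{\mathsf T}W_i)$ is centered given $\xi$. The score of $(\xi,\Pi)$ is $\sum_im_i$, where $m_i=\mathbb E[\chi_i\mid\xi_i,W_i\in D_i]$. For $i\ne j$, conditional independence gives $\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle\chi_i,\chi_j\rangle=0$. The trace is therefore $\sum_i\mathbb E\|m_i\|^2$.

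The score $\chi_i$ is a bounded multiple of $J^{\mathsf T}W_i$, and the conditional density of $W_i$ is at most $1/\lambda$. Hence $\mathbb E[e^{\langle a,\chi_i\rangle}\mid\xi]\le e^{C\|a\|^2/2}$. Jensen's inequality on $D_i$, with $a=m_i/C$, gives

$$\|m_i\|^2\le2C\ln\frac1{\Pr(W_i\in D_i\mid\xi_i)}.$$

Summing over $i$ and taking expectations gives $\mathcal F\le2Cb\ln2$. Together with (8), this proves the first claim.

Now suppose that $S_0\neq\mathbb R^r$. Choose coordinates so that the last axis is orthogonal to $S_0$, and vary the last column of $U$ in the same way, with $d=p-r$. Since $\mathbb E[F\mid z]$ does not depend on this column, the law of $\xi$ is again free of $\theta$. So (8) and the trace formula still hold. This time $\|m_i\|\le C\|X_i\|$, and $m_i=0$ for a silent device. If at most $n$ devices participate in every run, then $\mathcal F\le Cn\,\mathbb E\max_i\|X_i\|^2\le Cnp\ln K$. Apply (8). ∎

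**Lemma 6.** Let $G^*$ be the conditional law of $y$ given some covariates, and let $\mathcal G$ be a finite class of predictors based on them. For $\delta\le1/2$, with probability at least $1-\delta$, a fit on $n$ patients satisfies

$$\|\hat G-G^*\|^2\le3\min_{G\in\mathcal G}\|G-G^*\|^2+\frac{C\ln(|\mathcal G|/\delta)}n.$$

*Proof.* This is the standard least squares bound. The excess loss of $G$ is bounded, has mean $\|G-G^*\|^2$, and has variance at most $C\|G-G^*\|^2$. By Bernstein's inequality and a union bound, each empirical mean differs from its expectation by at most $\frac12\|G-G^*\|^2+C\ln(|\mathcal G|/\delta)/n$. Compare $\hat G$ with the best $G$. ∎

Write $H_D$ for the projection of $H$ on polynomials of degree at most $D$. The Hermite expansion gives two facts. First, $\|\partial_aH_D\|\le\sqrt D\,\|H\|$ for every unit direction $a$. Second, $\mathcal Z(H_D)$ and $\mathcal W(H_D)$ increase with $D$, and they equal $\mathcal Z(H)$ and $\mathcal W(H)$ for large $D$.

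**Lemma 7.** Suppose that $\mathcal W(H)=\mathbb R^s$. There is $c_H>0$ such that, whenever $\|\tilde H-H\|\le c_H$, all frames $A,B,V$ and all functions $H'$ satisfy

$$\|\tilde H(A^{\mathsf T}X,V^{\mathsf T}W)-H'(X,B^{\mathsf T}W)\|\ge c_H\,d(B,V).$$

The same holds with the two sides exchanged.

*Proof.* Choose $D$ and $c'>0$ so that $\|\partial_vH_D\|\ge2c'\|v\|$ for all $v\in\mathbb R^s$. Put $c_H=c'/\sqrt D$. Then $\|\partial_v\tilde H_D\|\ge c'\|v\|$. Take a unit vector $a$ orthogonal to the range of $B$ with $\|V^{\mathsf T}a\|=d(B,V)$. Project the difference in the statement to degree $D$, and differentiate in $W$ along $a$. The term $H'$ disappears, and what remains has norm at least $c'd(B,V)$. The first fact above completes the proof. ∎

**Lemma 8.** Fix subspaces $S\subseteq\mathbb R^r$ and $T\subseteq\mathbb R^s$, and fix $\eta>0$. There are $\eta',C'>0$, independent of $p$ and $q$, such that each of the following succeeds with probability at least $1-e^{-x}$, for every $x\ge1$.

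(a) Given a frame $A$ within distance $\eta'$ of $US$, one finds a frame $B$ within $\eta$ of $V\tau(S)$ from $C'(\sqrt{pq}+q)x$ raw records.

(b) Given a frame $B$ within distance $\eta'$ of $VT$, one finds a frame $A$ within $\eta$ of $U\sigma(T)$ from $C'px$ intermediate results $B^{\mathsf T}W_i$.

*Proof.* For (a), consider candidates $B$ with $\dim\tau(S)$ columns. Define

$$\Gamma(A,B)=\sum_{y',\varphi}\Big\|\mathbb E\big[\mathbf 1\{y=y'\}\,\varphi(A^{\mathsf T}X,B^{\mathsf T}W)\,(1,X)\big]\Big\|^2,$$

where $\varphi$ runs over an orthonormal basis of the polynomials of degree at most $D$. The value depends only on the ranges of $A$ and $B$.

*Identification.* Let $A_0$ have range $US$, and put $H=\mathbb E[F\otimes(1,z)\mid z_S,w]$. Choose $D$ so that $\mathcal W(H_D)=\tau(S)$. The part of $X$ orthogonal to $U$ contributes nothing, so

$$\Gamma(A_0,B)=\big\|\mathbb E[H_D\mid A_0^{\mathsf T}X,B^{\mathsf T}W]\big\|^2\le\|H_D\|^2.$$

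Equality holds exactly when $B$ has range $V\tau(S)$. Both $\Gamma$ and the distances depend only on the Gram matrices of $(U,A)$ and $(V,B)$. We may thus evaluate them in dimensions $2r$ and $2s$. By compactness, there is $\delta>0$, independent of $p$ and $q$, such that every $B$ with $\Gamma(A_0,B)\ge\|H_D\|^2-5\delta$ is within $\eta$ of $V\tau(S)$.

Bessel's inequality gives $\|\mathbb E[\psi\,(1,X)]\|\le\|\psi\|$ for every scalar $\psi$. Therefore $\Gamma$ is Lipschitz in $(A,B)$ with a dimension-free constant. Choose $\eta'$ and a net of $e^{C'q}$ candidates so that each of the two approximations changes $\Gamma$ by at most $\delta$. It now suffices to estimate $\Gamma(A,B)$ within $\delta$ on the whole net and to return the maximizer.

*Estimation.* Clip each $\varphi$ at a large constant. By Bessel's inequality, this changes $\Gamma$ by at most $\delta/2$. Each term is then $\|m\|^2$, where $\|m\|\le1$ and $m$ is the mean of a vector in $\mathbb R^{p+1}$ with bounded sub-Gaussian norm. Estimate this term by $\langle\hat m_1,\hat m_2\rangle$, where $\hat m_1$ and $\hat m_2$ are means over two disjoint batches of size $n$.

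For $u\ge1$, with probability at least $1-C'e^{-u}$, we have $\|\hat m_1-m\|\le C'\sqrt{(p+u)/n}$. Conditioning on $\hat m_1$ to bound the second term below, we also have

$$\big|\langle\hat m_1,\hat m_2\rangle-\|m\|^2\big|\le|\langle\hat m_1-m,m\rangle|+|\langle\hat m_1,\hat m_2-m\rangle|\le C'\sqrt{\frac un}\Big(1+\sqrt{\frac{p+u}n}\Big).$$

Take $u$ to be a large multiple of $qx$, take $n$ to be a large multiple of $\sqrt{pu}+u$, and apply a union bound. This proves (a).

For (b), replace $(1,X)$ by $1$, take $H=\mathbb E[F\mid z,w_T]$, and maximize over frames $A$ with $\dim\sigma(T)$ columns. Identification is the same. The net has $e^{C'p}$ points and the means are scalar, so a large multiple of $px$ patients suffices. Only $X$, $y$, and $B^{\mathsf T}W$ are used. ∎

### B. Proof of Theorem 2

Take $n=n_*/(50e\kappa)$. Lemma 2 gives $\mathbb E_0Z_{t_*}^2\le1+1/49$. Since $Z_{t_*}$ is the likelihood ratio of $(V,\xi,\Pi_{t_*})$, the two laws of this triple are within total variation distance $1/14$. Lemma 1 and Markov's inequality give

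$$\mathbb P_0(t_*<b)\le\frac{3sb}{qn}\le\frac18.$$

For any event $\mathcal A$ determined by $(V,\xi,\Pi)$, the event $\mathcal A\cap\{t_*=b\}$ is determined by the stopped triple. Hence

$$\mathbb P(\mathcal A)\ge\mathbb P_0(\mathcal A)-\tfrac18-\tfrac1{14}\ge\mathbb P_0(\mathcal A)-\tfrac14.$$

Applying this also to the complement of $\mathcal A$ proves the theorem. ∎

### C. Proof of Theorem 1

Lemma 5 gives all the lower bounds of order $1/\varepsilon$. Steps 1–3 prove the bound $cpq/\ln^4K$ for type III. Step 4 proves the upper bounds.

**Step 1: the hard instance.** Write $z=(z',z'')$ along $S_*\oplus S_*^\perp$, and $w=(w',w'')$ along $T_*\oplus T_*^\perp$. Since $\sigma(T_*)=S_*$, we have $\mathbb E[F\mid z,w']=F^0(z',w')$ for some $F^0$. Since $S_*\ne\mathbb R^r$, Assumption 2 gives $\Delta:=\|F-F^0\|>0$. In particular, $w''$ has positive dimension.

Since $\tau(S_*)=T_*$, the function $\mathbb E[F\otimes(1,z)\mid z',w]$ does not depend on $w''$. It therefore equals its average over $w''$, which is $F^0\otimes(1,z',0)$. Thus

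$$\mathbb E_{w''}[F-F^0]=0,\qquad\mathbb E_{z''}[F-F^0]=0,\qquad\mathbb E_{z''}[(F-F^0)\otimes z'']=0.\tag{9}$$

Fix the corresponding columns of the two models so that $X=(z',X'')$ and $W=(w',W'')$. Draw the remaining columns as independent uniform frames $\alpha$ and $V''$, so that $z''=\alpha^{\mathsf T}X''$ and $w''=V''^{\mathsf T}W''$. Give the coordinator $\xi_i=(X_i,w_i',y_i)$ for free.

By the first identity in (9), the law of $\xi_i$ does not depend on $(\alpha,V'')$. Under this law, $X''$ is standard Gaussian and independent of $(z',w',y)$. Given $\xi$, the vector $W''$ has density $1+f_\alpha(\xi,V''^{\mathsf T}W'')$, where

$$f_\alpha(\xi,w'')=\frac{F_y(z',\alpha^{\mathsf T}X'',w',w'')}{F^0_y(z',w')}-1.$$

This function is bounded by $1/\lambda$ and is Lipschitz in $w''$. Replace it by its cell average in $w''$. By the first claim of Lemma 4, the joint law changes by at most $C/K^2$. We are now in the setting of Theorem 2, in dimensions at least $p/2$ and $q/2$.

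**Step 2: the moment condition.** Let $\alpha_1,\dots,\alpha_\ell$ be independent copies of $\alpha$. Since $\ell$ is even,

$$\mathbb E\Big|\mathbb E_\alpha\prod_{i=1}^jf_\alpha(\xi_i,w_i)\Big|^\ell=\mathbb E_{\alpha_1,\dots,\alpha_\ell}\Big(\mathbb E_{\xi,w}\prod_{a=1}^\ell f_{\alpha_a}(\xi,w)\Big)^j.\tag{10}$$

Fix $(z',w',y)$ and the cell. By the last two identities in (9), $f$ is orthogonal to all affine functions of $z''$, and cell averaging preserves this. Lemma 3 with $k=2$ then bounds (10) by

$$\mathbb E(C\ell\delta)^{\ell j}\le\ell^2\,(C'\ell^3j/p)^{\ell j/2}.$$

Since $\ell^{4/\ell}\le5$, condition (4) holds with $n_*=cp/\ell^3$.

**Step 3: from indistinguishability to risk.** Let $G_{\alpha,V''}$ denote the true predictor. Call a frame $V''$ *consistent* with $\hat G$ if $\|\hat G-G_{\alpha,V''}\|\le\Delta/2$ for some $\alpha$. If (2) holds with $\varepsilon\le\Delta^2/16$, then Markov's inequality shows that the true frame is consistent with probability at least $3/4$.

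Suppose that $b\le cqn_*/\ell$ with $c$ small. By Theorem 2, the frame $V''$ is consistent under $\mathbb P_0$ with probability at least $1/2-C/K^2\ge1/3$.

On the other hand, $G_{\alpha,V''}-F^0$ has norm $\Delta$, and it has mean zero in $W''$. Applying (5) conditionally on $(X,w')$, followed by the Cauchy–Schwarz inequality, gives

$$\|G_{\alpha_1,V_1}-G_{\alpha_2,V_2}\|^2\ge2\Delta^2\big(1-\|V_1^{\mathsf T}V_2\|\big).$$

So two frames that are consistent with the same $\hat G$ satisfy $\|V_1^{\mathsf T}V_2\|\ge1/2$. For independent uniform frames, this has probability at most $C/q$. Hence, for each $\hat G$, the consistent frames have measure at most $C/\sqrt q$.

Under $\mathbb P_0$, the frame $V''$ is independent of $\hat G$. This contradicts the bound $1/3$ when $q\ge d_0$. We conclude that $b>cqn_*/\ell$, and thus $b\ge cpq/\ln^4K$.

**Step 4: the upper bounds.** By Lemma 4, we may analyze Algorithm 1 without quantization. Put $\varepsilon'=c\varepsilon$ with $c$ small, and give each step failure probability $\varepsilon'$. Outside the start-up, use nets of mesh $\varepsilon'$. Their logarithmic sizes are $O(p\ln(1/\varepsilon))$ for $A$, $O(q\ln(1/\varepsilon))$ for $B$, and $O(\ln(1/\varepsilon))$ for $M$ and $O$.

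For type I, we have $\mathcal Z(\bar F)=\mathbb R^r$, so Lemmas 6 and 7 give $d(A,U)^2\le C\varepsilon'$. Since $F$ is Lipschitz, the class in the second fit contains a predictor with squared error at most $C\varepsilon'$. Lemma 6 gives the same order of error for the output.

For types II and III, the start-up achieves $d(A,U)\le\eta$ for any prescribed constant $\eta$. For type III, this follows from Lemmas 6 and 7 with nets of constant mesh. For type II, apply Lemma 8 along the chain (3), starting with part (b) and $T=\{0\}$. The chain reaches $\mathbb R^r$ after a bounded number of steps, and we choose their accuracies backward from $\eta$.

In the device side refinement, the conditional law of $y$ given $(A^{\mathsf T}X,W)$ is $F_M(A^{\mathsf T}X,V^{\mathsf T}W)$ with $M=U^{\mathsf T}A$. Assumption 1 gives $\|F_M-F_{M'}\|\le C\|M-M'\|^{1/2}$. By Lemma 6, the fit therefore has squared error at most $C\varepsilon'$. After rotating the columns of $A$, we have $\|M-I\|\le2\eta$, and so $\|F_M-F\|\le c_F$ for small $\eta$. Lemma 7 gives $d(B,V)^2\le C\varepsilon'$. The hospital side refinement then has squared error at most $C\varepsilon'$, by the same argument as the second fit for type I.

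The squared error never exceeds $2$, so the failure events and quantization add at most $C\varepsilon'+C/K$ to the risk. This proves (2). The algorithm uses $O((p+q)\varepsilon^{-1}\ln(1/\varepsilon))$ patients. Charging $O(q\ln K)$ bits per raw record and $O(\ln K)$ bits per intermediate result, and using $\ln(1/\varepsilon)\le\ln K$, gives the three upper bounds. ∎
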